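\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\V}{\mathcal V}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
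\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}

\begin{document}

\title{Mean-variance portfolio selection with non-linear wealth dynamics and a random interest rate: NP-hardness and a sharp approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study continuous time mean-variance portfolio selection when long and short positions earn different returns. Ji, Jin and Shi solved this problem for a deterministic interest rate and asked about a random one. We show that the random case is computationally intractable. Take any bounded interest rate that is independent of the stock noise and whose time integral is not deterministic, any positive initial wealth and any target mean. Then it is NP-hard to approximate the minimal variance to a certain fixed accuracy, even when all other coefficients are constant and the frictions are arbitrarily small. We also find how far the self-financing condition must be relaxed to remove this obstacle. Let the investor withdraw cash at a rate of at most $\gamma-1$ times her frictional costs. For every $\gamma<\sqrt{\pi/2}$, matching the self-financing frontier remains NP-hard. For $\gamma\geq\sqrt{\pi/2}$, a randomized algorithm matches it to accuracy $\delta$ in time polynomial in the size of the market and $1/\delta$. The algorithm applies to Lipschitz factor models with additive factor noise, with the number of factors, the horizon, and the bounds on the data and on the minimal variance held fixed.

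\textbf{Key words}. mean-variance portfolio selection; non-linear wealth dynamics; random interest rate; NP-hardness; Grothendieck inequality; semidefinite programming

\textbf{Mathematics Subject Classification (2020)} 91G10 93E20 68Q17 90C22

\section{Introduction}

In mean-variance portfolio selection an investor fixes the mean of her terminal wealth and makes its variance as small as she can. Much of the appeal of Markowitz's model \cite{Ma} is that it can be solved for a large number of assets. In continuous time and without frictions it reduces to Riccati equations; see Zhou and Li \cite{ZL} and, for random coefficients, Lim \cite{Lim}. \v{C}ern\'y, Czichowsky and Kallsen \cite{CCK} describe the efficient frontier when the interest rate is random or there is no riskless asset. Cone constraints are treated by Hu and Zhou \cite{HZ} and Czichowsky and Schweizer \cite{CS}.

Short selling costs \cite{JK}, price pressure \cite{CC} and taxes \cite{EPQ1} make the drift of the wealth a concave, piecewise linear function of the portfolio. Ji and Shi \cite{JS} solved the resulting problem for deterministic coefficients. Ji, Jin and Shi \cite{JJS} allowed random returns and volatilities, but kept the interest rate deterministic. A different non-linearity, unequal borrowing and saving rates, is treated in \cite{GSX}. The paper \cite{JJS} ends by asking whether its solution extends to a random interest rate, and whether the results of \cite{CCK} extend to non-linear wealth dynamics.

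In this paper we prove that, unless $\mathrm P=\mathrm{NP}$, no such extension can be evaluated in time polynomial in the number of stocks. We also determine how much relaxation of the self-financing condition makes the problem tractable. Call a strategy a $\gamma$-strategy if it withdraws cash at a rate of at most $\gamma-1$ times its frictional costs, so that $1$-strategies are self-financing. Put
\[
\gamma_*=\sqrt{\pi/2}=1.2533\ldots
\]
From now on the letter $\pi$ denotes a portfolio. The main results are the following.
\begin{itemize}
\item Let the interest rate be bounded and independent of the stock noise, with $\int_0^Tr_tdt$ not deterministic, and let the initial wealth be positive. For every target mean and every $\gamma<\gamma_*$, it is NP-hard to match the self-financing frontier with $\gamma$-strategies to a certain fixed accuracy. The other coefficients may be constant and the frictions arbitrarily small (Theorem \ref{hard}). The same holds with constant coefficients and no riskless asset (Corollary \ref{norf}).
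\item With $\gamma_*$-strategies, the self-financing frontier can be matched to accuracy $\delta$ in randomized time polynomial in the size of the market and $1/\delta$. This holds in Lipschitz factor models with a fixed number of factors, additive factor noise, and fixed horizon and bounds. All market coefficients may depend on the factors, and the factors may be correlated with the stocks (Theorem \ref{alg}).
\end{itemize}
So the critical withdrawal is about $25.33\%$ of the frictional costs.

The hardness arises as follows. One of the two Riccati equations in \cite{JJS} contains a non-convex minimization. It describes an investor who is above the vertex of her quadratic cost and wants to lose money with as little risk as possible. With a deterministic rate an efficient wealth process never crosses the vertex, so this equation has no effect on the frontier. We show that unhedgeable rate risk, however small, makes it affect every point of the frontier (Proposition \ref{strict}). The hardness is therefore a consequence of the non-monotonicity of the mean-variance criterion. If arbitrary withdrawals are allowed, in the spirit of Cui, Li, Wang and Zhu \cite{CLWZ}, the problem is convex. The hardness is also a dynamic effect: in one period the mean is concave and the variance is convex in the portfolio, whether or not the rate is random. In this it differs from the familiar hardness caused by cardinality constraints \cite{Bi}.

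The constant $\gamma_*$ comes from the little Grothendieck problem, which is to maximize a positive semidefinite form over $\{-1,1\}^m$. Semidefinite programming approximates this maximum within the factor $\gamma_*^2$ (Rietz \cite{Ri}, Nesterov \cite{Ne}; see also Alon and Naor \cite{AN}). Bri\"et, Regev and Saket \cite{BRS} proved that every smaller factor is NP-hard, and we use their theorem as it stands. Besides Proposition \ref{strict}, two further ingredients are needed. The first is an affine form of the inequality, in which the frictions are multiplied by $\gamma_*$ while risk premia and hedging terms are left unchanged (Lemma \ref{round}). Its proof combines Rietz's projection argument with biased thresholds like those of Raghavendra and Tan \cite{RT}. The second is a polynomial error bound for a degenerate control problem with unbounded controls (Proposition \ref{scheme}). For this we use Krylov's smoothing method \cite{Kr} and a reverse H\"older argument of Gehring's type \cite{Ge}.

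The paper is organized as follows. Section 2 formulates the problem and outlines the argument. Section 3 reduces a family of test markets to a scalar problem, and Section 4 proves the hardness results. In Section 5 we construct a short list of funds. Section 6 verifies that these funds suffice and gives the algorithm. Section 7 concludes.

\section{Formulation of the problem}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration $\{\mathcal F_t\}$. There are $m\leq n$ stocks, driven by the first $m$ coordinates of $W$, and we regard $\R^m$ as a subspace of $\R^n$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. For a square matrix $A$ of order $m$, set
\[
\|A\|=\max_{s\in\{-1,1\}^m}|As|=\max_{|e|=1}|A'e|_1 .
\]
The wealth equation of \cite{JJS} is
\[
dX_t=\big(r_tX_t+(\pi_t^+)'\underline\mu_t-(\pi_t^-)'\bar\mu_t\big)dt+(\sigma_t'\pi_t)'dW_t,\qquad X_0=x.
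\]
Here $\pi_t\in\R^m$ lists the amounts held in the stocks, $\underline\mu\leq\bar\mu$ are the excess returns for long and short positions, and $\sigma$ is an invertible $m\times m$ matrix. It is convenient to set
\[
\zeta=\sigma'\pi,\qquad \theta=\tfrac12\sigma^{-1}(\underline\mu+\bar\mu),\qquad A=\tfrac12\sigma^{-1}\diag(\bar\mu-\underline\mu).
\]
Then $(\pi^+)'\underline\mu-(\pi^-)'\bar\mu=\zeta'\theta-|A'\zeta|_1$. The term $|A'\zeta|_1$ is the frictional cost, and $\|A\|$ is its largest value per unit of volatility. Throughout, $r$, $\theta$ and $A$ are predictable and bounded.

\begin{definition}
Let $\gamma\geq1$. A $\gamma$-strategy is a predictable pair $(\zeta,\iota)$ with values in $\R^m\times[1,\gamma]$ and $\E\int_0^T|\zeta_t|^2dt<\infty$. Its wealth solves
\begin{equation}\label{wealth}
dX_t=\big(r_tX_t+\zeta_t'\theta_t-\iota_t|A_t'\zeta_t|_1\big)dt+\zeta_t'dW_t,\qquad X_0=x.
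\end{equation}
\end{definition}

Thus cash is withdrawn at the rate $(\iota_t-1)|A_t'\zeta_t|_1$. For $K\in\R$ let
\begin{equation}\label{mv}
\V_\gamma(K)=\inf\big\{\Var(X_T):\ (\zeta,\iota)\text{ is a $\gamma$-strategy and }\E X_T=K\big\}.
\end{equation}
The mean-variance problem of \cite{JJS} is the case $\gamma=1$.

\begin{definition}\label{sol}
A rational number $v$ is a $(\gamma,\delta)$-solution of the problem \eqref{mv} if $v\leq\V_1(K)+\delta$ and some $\gamma$-strategy satisfies $|\E X_T-K|\leq\delta$ and $\Var(X_T)\leq v$.
\end{definition}

The benchmark is always the self-financing frontier $\V_1$. If $|\hat v-\V_1(K)|\leq\delta/3$, with $\hat v$ and $\delta$ rational, then $\hat v+\delta/2$ is a $(\gamma,\delta)$-solution for every $\gamma$. Hardness of finding solutions therefore implies hardness of approximating $\V_1(K)$. NP-hardness is meant with respect to polynomial-time Turing reductions.

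We use two classes of markets, the first for the lower bound and the second for the algorithm.

\begin{example}[Test markets]\label{test}
Fix a rational $a>0$ and a bounded predictable functional $r$ of a $k$-dimensional Brownian motion $B$. For an invertible rational $l\times l$ matrix $A_0$, let $m=l+1$ and $n=m+k$, let $B$ consist of the last $k$ coordinates of $W$, and put
\[
\sigma=\diag(1,A_0^{-1}),\qquad\underline\mu=(a,-1,\dots,-1)',\qquad\bar\mu=(a,1,\dots,1)'.
\]
Then $\theta=(a,0,\dots,0)'$ and $A=\diag(0,A_0)$. The input is the matrix $A_0$, and $\|A_0\|$ is the size of the frictions.
\end{example}

\begin{example}[Factor markets]\label{factor}
Fix $k\geq1$ and $L\geq1$. The coefficients are functions of $(t,F_t)$, where
\[
dF_t=f(t,F_t)dt+\Sigma\,dW_t,\qquad F_0=0\in\R^k,
\]
and $\Sigma$ is a rational $k\times n$ matrix. We require that $|r|$, $|\theta|$, $\|A\|$, $|f(t,0)|$ and the operator norm of $\Sigma$ be at most $L$. We also require that $r,\theta,A,f$ be $L$-Lipschitz functions of $(t,w)\in[0,T]\times\R^k$, with $A$ measured in $\|\cdot\|$. The input consists of $\Sigma$ and a polynomial-time routine returning the values of $r,\underline\mu,\bar\mu,\sigma,f$ at rational points. These values are assumed rational.
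\end{example}

The argument has three steps.
\begin{itemize}
\item Step 1: In a test market, $\V_\gamma(K)$ is a strictly decreasing function of $\gamma\|A_0\|$. So a $(\gamma,\delta)$-solution reveals $\|A_0\|$ up to a factor close to $\gamma$, which is NP-hard for $\gamma<\gamma_*$.
\item Step 2: In a factor market, a position of unit volatility matters only through its drift and its covariation with the factors. We compute a short list of positions whose mixtures, with $\iota\leq\gamma_*$, nearly reproduce these quantities for every self-financing position.
\item Step 3: Dynamic programming over this list matches $\V_1(K)$, with a polynomial error bound.
\end{itemize}

\section{Reduction to a scalar problem}

In Sections 3 and 4 we work with test markets. Put $R_t=\exp\int_0^tr_sds$ and $R=R_T$.

\begin{assumption}\label{rand}
$x>0$, and $R$ is not almost surely constant.
\end{assumption}

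By a \emph{setting} we mean a filtered probability space carrying a Brownian motion $(\beta,B)$ in $\R\times\R^k$. Its filtration may be larger than the natural filtration $\mathbb H=\{\mathcal H_t\}$ of $(\beta,B)$. Define $\tP$ by $d\tP/d\PP=R^2/\E R^2$. The density process is a stochastic integral with respect to $B$. Hence under $\tP$ the process $\beta$ is still a Brownian motion, independent of $B$.

For $b\geq a$, a \emph{$b$-control} is a predictable pair $(u,z)$ with
\[
z\geq0,\qquad -bz\leq u\leq az,\qquad\tE\int_0^Tz_t^2dt<\infty .
\]
Its state is $G_t=x+\int_0^tu_sds+\int_0^tz_sd\beta_s$. Let
\[
U(b,K)=\inf\big\{\Var(RG_T):\ \E[RG_T]=K\big\},
\]
where the infimum is over all settings and all $b$-controls.

\begin{lemma}\label{scalar}
$U(b,\cdot)$ is finite and convex on $\R$. The infimum is attained by an $\mathbb H$-predictable control. It is unchanged if only bounded $\mathbb H$-predictable step processes on deterministic partitions are allowed.
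\end{lemma}

\pf Let $(\hat u,\hat z)$ be the predictable projection of a $b$-control on $\mathbb H$. It is again a $b$-control. Since $(\beta,B)$ is a Brownian motion in the larger filtration,
\[
\tE[G_T\mid\mathcal H_T]=x+\int_0^T\hat u_tdt+\int_0^T\hat z_td\beta_t .
\]
This is immediate for bounded step processes and extends by continuity in $L^2(\tP)$. Conditional expectations given $\mathcal H_T$ agree under $\PP$ and $\tP$. So the projection preserves the mean of $RG_T$ and does not increase its variance, and we may restrict attention to $\mathbb H$.

Writing $z=z^1+z^2$ and $u=az^1-bz^2$ identifies the controls with pairs of nonnegative predictable elements of $L^2(\tP\otimes dt)$. The variable $RG_T\in L^2(\PP)$ is a continuous affine function of $(z^1,z^2)$. Adding a positive constant to $z^1$ raises its mean proportionally, and adding one to $z^2$ lowers it. This gives finiteness, convexity and, by density of step processes, the last assertion.

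It\^o's formula for $e^{2b^2t}G_t^2$ gives $\tE\int_0^Tz_t^2dt\leq2e^{2b^2T}\tE G_T^2$. Hence a minimizing sequence is bounded, and any weak limit point is optimal. \eof

The next lemma is a mutual fund theorem in the spirit of Khanna and Kulldorff \cite{KK}.

\begin{lemma}\label{reduce}
In a test market, $\V_\gamma(K)=U(b_\gamma,K)$, where $b_\gamma=\sqrt{a^2+\gamma^2\|A_0\|^2}$.
\end{lemma}

\pf On the unit sphere of $\R^m$, the function $\alpha(e)=e'\theta-\gamma|A'e|_1$ has maximum $a$ and minimum $-b_\gamma$.

Given a $\gamma$-strategy, write $\zeta_t=R_tz_te_t$ with $z_t\geq0$ and $e_t$ a predictable unit vector in $\R^m$. Set $\beta=\int e'dW$. By L\'evy's theorem $(\beta,B)$ is a Brownian motion. The process $G_t=X_t/R_t$ is the state of the $b_\gamma$-control $(z(e'\theta-\iota|A'e|_1),z)$. Hence $\V_\gamma(K)\geq U(b_\gamma,K)$.

For the converse, join a minimizer of $\alpha$ to a maximizer by a path on the sphere, which is possible because $m\geq2$. For $\lambda\in[-b_\gamma,a]$ let $e(\lambda)$ be the first point of the path at which $\alpha=\lambda$. This is a Borel function of $\lambda$. Take a step control, given on each interval of its partition by Borel functionals of the earlier path of $(\beta,B)$. Define, interval by interval,
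\[
e_t=e(u_t/z_t),\qquad d\beta_t=e_t'dW_t,\qquad\zeta_t=R_tz_te_t,\qquad\iota_t=\gamma,
\]
with $0/0=0$. Again $(\beta,B)$ is a Brownian motion, and $X_T=RG_T$. Lemma \ref{scalar} now gives $\V_\gamma(K)\leq U(b_\gamma,K)$. \eof

We need one more piece of notation. For a functional $\xi\in L^2(\tP)$ of $B$, put $\xi_t=\tE[\xi\mid\mathcal H_t]$. This martingale is a functional of $B$ and has zero covariation with $\beta$. For an $\mathbb H$-predictable $b$-control, define
\begin{equation}\label{Q}
\frac{d\QQ}{d\tP}=\mathcal E\Big(-\int\frac{u}{z}\,d\beta\Big)_T,\qquad\text{so that}\qquad\tE\Big(\frac{d\QQ}{d\tP}\Big)^2\leq e^{b^2T}.
\end{equation}
By Girsanov's theorem, $G_t$, $\xi_t$ and, for bounded $\xi$, $G_t\xi_t$ are local $\QQ$-martingales. They are true martingales, because their suprema lie in $L^2(\tP)\subset L^1(\QQ)$.

\begin{proposition}\label{strict}
Under Assumption \ref{rand}, $U(b,K)<U(b',K)$ for all $K\in\R$ and all $b>b'\geq a$.
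\end{proposition}

\pf Suppose that $U(b,K)=U(b',K)$. Let $(u,z)$ be an optimal $\mathbb H$-predictable $b'$-control. Then it is also an optimal $b$-control. Let $2d$ be a subgradient at $K$ of the finite convex function $K\mapsto U(b,K)+K^2$, and put $H=d/R\in L^2(\tP)$. Then $(u,z)$ minimizes $\E(RG_T-d)^2$, and hence $\tE(G_T-H)^2$, over all settings and all $b$-controls, with no constraint on the mean.

Let $Y_t=\tE[G_T-H\mid\mathcal H_t]$, a continuous martingale, and write $d\langle Y,\beta\rangle_t=q_tdt$. If $(u+\check u,z+\check z)$ is a $b$-control, differentiation along the segment joining the two controls gives
\begin{equation}\label{foc}
\tE\int_0^T(Y_t\check u_t+q_t\check z_t)dt\geq0 .
\end{equation}

\emph{Step 1: $Y\leq0$.} The choice $\check u=-(b-b')z\mathbf 1_{\{Y>0\}}$, $\check z=0$ in \eqref{foc} shows that $Y\leq0$ a.e. on $\{z>0\}$.

To treat $\{z=0\}$, add an independent Brownian motion $\bar\beta$ to the space and set
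\[
\hat\beta=\int\mathbf 1_{\{z>0\}}d\beta+\int\mathbf 1_{\{z=0\}}d\bar\beta .
\]
Then $(\hat\beta,B)$ defines another setting, in which $(u,z)$ has the same state $G$. In that setting \eqref{foc} holds with $q\mathbf 1_{\{z>0\}}$ in place of $q$. Take $\check z=\mathbf 1_{\{z=0\}}$ and $\check u=(a\mathbf 1_{\{Y<0\}}-b\mathbf 1_{\{Y>0\}})\check z$. This gives
\begin{equation}\label{zero}
Y=0\quad\text{a.e. on }\{z=0\}.
\end{equation}
By continuity, $M:=-Y$ is a nonnegative martingale. In particular $G_T\leq H$.

\emph{Step 2: the dynamics of $M$.} The choice $\check u=(az-u)\mathbf 1_{\{Y<0\}}$, $\check z=0$ shows that $u=az$ on $\{Y<0\}$. By \eqref{zero}, $z>0$ there. The choices $(\check u,\check z)=\pm(u,z)\mathbf 1_D$, for predictable $D\subset\{Y<0\}$, then give $q=-aY$ on $\{Y<0\}$. On $\{Y=0\}$ we have $q=0$ a.e. by the occupation times formula. Hence
\[
d\langle M,\beta\rangle_t=-aM_tdt .
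\]
It follows that, for every bounded predictable $\lambda$,
\begin{equation}\label{super}
\mathcal E\Big(\int\lambda\,d\beta\Big)_t\,M_t\,\exp\Big(a\int_0^t\lambda_sds\Big)
\end{equation}
is a nonnegative local $\tP$-martingale, and so a supermartingale.

\emph{Step 3: a lower bound for $M$ that does not depend on $\beta$.} Use \eqref{super} with $\lambda=-u/z\geq-a$. With $\QQ$ as in \eqref{Q}, we obtain
\[
0\leq H_t-G_t=\E^{\QQ}[M_T\mid\mathcal H_t]\leq e^{a^2T}M_t .
\]
At $t=0$ this gives $\tE H\geq x>0$. So $d>0$, and $H$ is not constant. Let $\xi=\mathbf 1_{\{H<\tE H\}}$. From $G_T\xi\leq H\xi$ we get $G_t\xi_t\leq(H\xi)_t$. Therefore
\begin{equation}\label{cov}
\Gamma_t:=H_t\xi_t-(H\xi)_t\leq(H_t-G_t)\xi_t\leq e^{a^2T}M_t .
\end{equation}
As $t\downarrow0$, $\tE\Gamma_t$ tends to $\Gamma_0=\tE(\tE H-H)^+>0$. Fix $t>0$ with $\tE\Gamma_t>0$.

\emph{Step 4.} The variable $\Gamma_t$ is a functional of $B$, so it is independent of $\beta$. For a constant $\lambda>0$, \eqref{cov} and \eqref{super} give
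\[
0<\tE\Gamma_t=\tE[\mathcal E(\lambda\beta)_t\Gamma_t]\leq e^{a^2T}\,\tE[\mathcal E(\lambda\beta)_tM_t]\leq e^{a^2T}M_0e^{-a\lambda t}.
\]
Letting $\lambda\to\infty$ gives a contradiction. \eof

\begin{remark}
If $R$ is constant, discounting reduces the problem to $r=0$, and \cite{JJS} gives $\V_1(K)=(K-xR)^2/(e^{a^2T}-1)$ for $K\geq xR$. This does not depend on $A_0$. So, for $x>0$, the efficient frontier of a test market depends on $A_0$ exactly when $R$ is random.
\end{remark}

\section{Hardness of the problem (\ref{mv})}

We use the following result on the real little Grothendieck problem.

\begin{theorem}[Bri\"et, Regev and Saket \cite{BRS}]\label{brs}
For every $c\in[1,\gamma_*^2)$, it is NP-hard to approximate $\max_{s\in\{-1,1\}^l}s'Qs$ within the factor $c$, given a rational positive semidefinite matrix $Q$.
\end{theorem}

\begin{lemma}\label{gap}
Let $\ell>0$ be rational and $1<\gamma_1<\gamma_*$. The following task is NP-hard. Given an invertible rational matrix $A_0$ with $\|A_0\|\leq2\ell$, answer ``large'' if $\|A_0\|\geq\ell$ and ``small'' if $\|A_0\|\leq\ell/\gamma_1$. In between, either answer is allowed.
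\end{lemma}

\pf Choose a rational $\eta\in(0,1)$ with $\gamma_1^2(1+\eta)^3<\gamma_*^2$. Given $Q\neq0$, approximate the square root of $Q+\frac{\eta\tr Q}{2l}I$ to obtain an invertible rational $A_0$ with
\[
Q\preceq A_0'A_0\preceq Q+\frac{\eta\tr Q}{l}I .
\]
Since $\tr Q$ is the average of $s'Qs$, we have $\max_s s'Qs\leq\|A_0\|^2\leq(1+\eta)\max_s s'Qs$.

Let $S$ be the sum of the absolute values of the entries of $A_0$, so that $S/l\leq\|A_0\|\leq S$. Perform the task for $c_jA_0$, where $c_j=(1+\eta)^j\ell/(2S)$ and $j=0,1,\dots$, until the answer is ``large''. The first answer is ``small'', and we stop after $O(1+\log l)$ steps. At the last step $\ell/\gamma_1<c_j\|A_0\|<(1+\eta)\ell$. In particular all the queried matrices have norm at most $2\ell$. We have determined $\max_s s'Qs$ within the factor $\gamma_1^2(1+\eta)^3$, so Theorem \ref{brs} applies. \eof

\begin{theorem}\label{hard}
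Fix $T$, $x$, $a$ and $r$ as in Example \ref{test}, and let Assumption \ref{rand} hold. For every $K\in\R$, every rational $\ell>0$ and every $\gamma\in[1,\gamma_*)$, there is $\delta>0$ such that it is NP-hard to compute a $(\gamma,\delta)$-solution for the test markets with $\|A_0\|\leq2\ell$. In particular, it is NP-hard to compute $\V_1(K)$ within $\delta/3$.
\end{theorem}

\pf Choose $\gamma_1\in(\gamma,\gamma_*)$, and put $b=\sqrt{a^2+\ell^2}$ and $b'=\sqrt{a^2+(\gamma\ell/\gamma_1)^2}<b$. By Proposition \ref{strict} and the continuity of $U(b',\cdot)$, there are rational numbers $\delta>0$ and $v_*$ such that
\[
U(b,K)+\delta<v_*<\min_{|K'-K|\leq\delta}U(b',K').
\]
They do not depend on $A_0$ or on its order. Let $v$ be a $(\gamma,\delta)$-solution, and apply Lemma \ref{reduce}. If $\|A_0\|\geq\ell$, then $b_1\geq b$, so $v\leq U(b,K)+\delta<v_*$. If $\|A_0\|\leq\ell/\gamma_1$, then $b_\gamma\leq b'$, so $v\geq U(b',K')>v_*$ for some $K'$ within $\delta$ of $K$. Comparing $v$ with $v_*$ thus performs the task of Lemma \ref{gap}. \eof

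The accuracy $\delta$ depends on the fixed data and may be very small. If the frictions are not required to be small, the variance of the minimum-variance portfolio cannot be approximated within any constant factor.

\begin{corollary}
Let Assumption \ref{rand} hold, $\gamma\in[1,\gamma_*)$ and $c>1$. For the test markets, it is NP-hard to compute a number between $\inf_K\V_\gamma(K)$ and $c\inf_K\V_1(K)$.
\end{corollary}

\pf Put $\varphi(\ell)=\inf_KU(b,K)$, where $b=\sqrt{a^2+\ell^2}$. The control $z=bG$, $u=-b^2G$ shows that $\varphi(\ell)\leq x^2e^{-b^2T}\E R^2$.

Next, $\varphi(\ell)>0$. Indeed, choose $\rho$ with $0<\PP(R<\rho)<1$, and let $\xi=1$ or $\xi=\mathbf 1_{\{R<\rho\}}$. For an $\mathbb H$-predictable control with $\E[RG_T]=K$, \eqref{Q} and the Cauchy--Schwarz inequality give
\[
\big(x\,\tE\xi-K\,\tE[\xi/R]\big)^2=\big(\E^{\QQ}[\xi(G_T-K/R)]\big)^2\leq e^{b^2T}\,\frac{\Var(RG_T)}{\E R^2}.
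\]
The two affine functions of $K$ on the left vanish at different points, because $x>0$ and $\tE[1/R\mid R<\rho]>\tE[1/R]$. So the variance is bounded away from zero, uniformly in $K$.

Choose a rational $\lambda\in(\gamma/\gamma_*,1)$. There is $\ell=\lambda^{-j}$ with $\varphi(\lambda\ell)>c\,\varphi(\ell)$. Otherwise $\varphi(\lambda^{-j})\geq c^{-j}\varphi(1)$ for all $j$, contrary to the upper bound. The computed number is at most $c\,\varphi(\ell)$ if $\|A_0\|\geq\ell$, and at least $\varphi(\lambda\ell)$ if $\|A_0\|\leq\lambda\ell/\gamma$. Apply Lemma \ref{gap} with $\gamma_1=\gamma/\lambda$. \eof

We turn to markets with only risky assets, as in \cite{CCK}.

\begin{corollary}\label{norf}
In the test markets, replace the bank account by an asset with return $r\,dt+\nu\,dB^1_t$, where $r$ and $\nu\neq0$ are constants. That is, add the term $\nu X_tdB_t^1$ to \eqref{wealth}. If $x>0$, the conclusion of Theorem \ref{hard} holds.
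\end{corollary}

\pf Take $R_t=\exp((r-\nu^2/2)t+\nu B^1_t)$. Lemma \ref{scalar} and Proposition \ref{strict} use only that $R$ is a positive, non-constant, square integrable functional of $B$. Since $B$ is independent of the stock noise, $X_t/R_t$ has the same dynamics as in Lemma \ref{reduce}. The integrability conditions on $\zeta$ and $z$ still correspond, because $\E[R^2\mid\mathcal F_t]/R_t^2$ is bounded above and away from zero. So the proof of Theorem \ref{hard} applies. \eof

\section{Construction of the funds}

In Sections 5 and 6 we work with factor markets. The letter $C$ denotes constants that depend only on $k$, $L$ and $T$. The polynomials below, including their degrees, may depend on these three quantities. Convex and semidefinite programs are solved to the required accuracy in polynomial time as in \cite{GLS}.

The first lemma is the affine form of the little Grothendieck inequality. Its point is that the vector $g$ is not multiplied by $\gamma_*$.

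\begin{lemma}\label{round}
Let $g\in\R^m$ and $A\in\R^{m\times m}$ be rational, with $|g|,\|A\|\leq C$, and let $\varepsilon\in(0,1)$. In time polynomial in the input length, $1/\varepsilon$ and $N$, a randomized algorithm finds $s\in[-1,1]^m$ such that, with probability at least $1-2^{-N}$,
\[
|g+\gamma_*As|\geq\max_{\bar s\in\{-1,1\}^m}|g+A\bar s|-\varepsilon .
\]
\end{lemma}

\pf Let $A_1,\dots,A_m$ be the columns of $A$. For unit vectors $v_0,\dots,v_m\in\R^{m+1}$, let $S$ be the squared Frobenius norm of $gv_0'+\sum_iA_iv_i'$. It is linear in the Gram matrix of the vectors, so maximizing it is a semidefinite program. The choice $v_i=\bar s_iv_0$ gives $S=|g+A\bar s|^2$. We can therefore compute unit vectors with $S\geq\max_{\bar s}|g+A\bar s|^2-\varepsilon^2/3$.

Write $v_i=y_iv_0+w_i\nu_i$, where $\nu_i$ is a unit vector orthogonal to $v_0$, $w_i\geq0$ and $y_i^2+w_i^2=1$. Let $\xi$ be a standard Gaussian vector in $\R^{m+1}$ and $\xi_i=\nu_i'\xi$. Then
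\begin{equation}\label{sdp}
S=\E\Big|g+\sum_iA_i(y_i+w_i\xi_i)\Big|^2 .
\end{equation}
For $t\in[-\infty,\infty]$ consider the planar curve
\[
c(t)=\gamma_*\Big(\E\sgn(\xi_i+t),\ \E[\xi_i\sgn(\xi_i+t)]\Big)=\Big(\int_0^te^{-s^2/2}ds,\ e^{-t^2/2}\Big).
\]
The function $|c|$ is even and $|c(0)|=1$. For $t\geq0$,
\[
\frac{d}{dt}|c(t)|^2=2e^{-t^2/2}\Big(\int_0^te^{-s^2/2}ds-te^{-t^2/2}\Big)\geq0 .
\]
Hence $|c|\geq1$ everywhere. The direction of $c(t)$ runs through the whole upper half circle. So we may choose $t_i$ with $c(t_i)/|c(t_i)|=(y_i,w_i)$, and set
\[
s_i=\frac{\sgn(\xi_i+t_i)}{|c(t_i)|}\in[-1,1].
\]
The orthogonal projection of $\gamma_*s_i$ onto the affine functions of $\xi$ is $y_i+w_i\xi_i$. By \eqref{sdp} and Bessel's inequality,
\[
\E|g+\gamma_*As|^2\geq S .
\]
Since $|g+\gamma_*As|\leq C$, a sample satisfies $|g+\gamma_*As|^2\geq S-\varepsilon^2/3$ with probability at least $\varepsilon^2/C$. Take the best of $CN/\varepsilon^2$ samples. Each $\xi_i$ has a bounded density, so polynomially many bits of precision keep the remaining loss below $\varepsilon^2/3$. \eof

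A \emph{fund} is a pair $(e,\iota)$, where $e\in\R^m$ is a unit vector and $\iota\in\{1,\gamma_*\}$. Its \emph{profile} at $(t,w)$ is the vector $(\alpha,\Sigma e)\in\R^{1+k}$, where
\[
\alpha=\alpha(t,w,e,\iota)=e'\theta(t,w)-\iota|A(t,w)'e|_1 .
\]
Profiles are bounded by $C$ and are $C$-Lipschitz in $(t,w)$. A finite set $\mathcal L$ of funds is \emph{$\varepsilon$-sufficient} at $(t,w)$ if the profile of every self-financing fund $(e,1)$ lies within distance $\varepsilon$ of the convex hull of the profiles of $\mathcal L$.

\begin{proposition}\label{funds}
In time polynomial in the input size, $D$ and $1/\varepsilon$, a randomized algorithm finds a set of funds which, with probability at least $9/10$, is $\varepsilon$-sufficient at all $(t,w)$ with $t\in[0,T]$ and $|w|\leq D$.
\end{proposition}

\pf By Lipschitz continuity, it is enough to achieve accuracy $\varepsilon/2$ at each point of a grid of mesh $\varepsilon/C$ and to take the union of the sets obtained. Fix a grid point. By the separation theorem, it is then enough to do the following for each $(p,q)$ in an $\varepsilon/C$-net of the unit sphere of $\R\times\R^k$. Put $g=p\theta+\Sigma'q$, keeping the first $m$ coordinates of $\Sigma'q$. Find a fund with
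\begin{equation}\label{dir}
g'e-p\iota|A'e|_1\geq\max_{|\bar e|=1}\Phi(\bar e)-\varepsilon/4,\qquad\text{where }\Phi(\bar e)=g'\bar e-p|A'\bar e|_1 .
\end{equation}
Since $k$ is fixed, there are polynomially many such tasks.

Suppose that $p\leq0$. Then $\max\Phi=\max_{\bar s}\big|g+|p|A\bar s\big|$. Apply Lemma \ref{round} to $g$ and $|p|A$. Let $e$ be a unit vector in the direction of $g+\gamma_*|p|As$, arbitrary if this vector is zero, and let $\iota=\gamma_*$. As $|A'e|_1\geq(As)'e$, the left side of \eqref{dir} is at least $\big|g+\gamma_*|p|As\big|$, as required.

Suppose that $p>0$, and take $\iota=1$. Let $e_i^\pm$ be the unit vectors of the form $\sigma'\pi$ in which $\pi$ is a long or a short position in stock $i$ alone. Let $\Phi_*$ be the largest of the $2m$ numbers $\Phi(e_i^\pm)$. Splitting a portfolio into its components writes any unit vector as $\bar e=\sum_i\lambda_ie_i^{\pm}$, with one sign for each $i$ and $\lambda_i\geq0$. Then $\sum_i\lambda_i\geq1$ and $\Phi(\bar e)=\sum_i\lambda_i\Phi(e_i^\pm)$. If $\Phi_*\leq0$, it follows that $\max\Phi=\Phi_*$, and one of the $e_i^\pm$ satisfies \eqref{dir}. If $\Phi_*>0$, then by homogeneity the maximum of $\Phi$ over the sphere equals its maximum over the ball. This is a convex program, because $\Phi$ is concave. Normalize an approximate maximizer, and take the better of it and the best $e_i^\pm$.

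Taking $N$ large in Lemma \ref{round} controls the total probability of failure. \eof

\section{Verification}

Let $\mathcal L$ be a finite nonempty set of funds, $\eta\in(0,1)$ and $d\in\R$. Put
\[
Z=\eta^{-3},\qquad J=\lceil T\eta^{-26}\rceil,\qquad h=T/J,\qquad t_j=jh,\qquad\Delta W_j=W_{t_{j+1}}-W_{t_j}.
\]
At time $t_j$ we choose an exposure $z_j\in[0,Z]$ and a fund $(e_j,\iota_j)\in\mathcal L$, and update
\begin{equation}\label{euler}
\begin{aligned}
y_{j+1}&=y_j+h\big(r(t_j,w_j)y_j+z_j\alpha(t_j,w_j,e_j,\iota_j)\big)+z_je_j'\Delta W_j,\\
w_{j+1}&=w_j+hf(t_j,w_j)+\Sigma\Delta W_j .
\end{aligned}
\end{equation}
Let $V_j(y,w)$ be the least value of $\E(y_J-d)^2$ when $(y_j,w_j)=(y,w)$. It satisfies Bellman's equation
\begin{equation}\label{bell}
V_J(y,w)=(y-d)^2,\qquad V_j(y,w)=\min_{z,e,\iota}\E V_{j+1}(y_{j+1},w_{j+1}).
\end{equation}

\begin{proposition}\label{scheme}
Let $|x|\leq L$ and $\delta\in(0,1)$. There are $M$ and $\eta_0$, with $M$ and $1/\eta_0$ bounded by a polynomial in $|d|$ and $1/\delta$, such that the following holds. If $\eta\leq\eta_0$ and $\mathcal L$ is $\eta^3$-sufficient for $t\in[0,T]$ and $|w|\leq M^2$, then every $1$-strategy satisfies
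\[
V_0(x,0)\leq\E(X_T-d)^2+\delta .
\]
\end{proposition}

\pf \emph{Step 1: the tails of the wealth.} The drift in \eqref{wealth} is bounded by $C(|X|+|\zeta|)$. The standard a priori estimate for backward equations \cite{EPQ} gives, for every stopping time $\tau\leq T$,
\begin{equation}\label{apriori}
\E\Big[\sup_{t\geq\tau}X_t^2+\int_\tau^T|\zeta_t|^2dt\,\Big|\,\mathcal F_\tau\Big]\leq C\,\E[X_T^2\mid\mathcal F_\tau].
\end{equation}
Put $\lambda_0=1+|x|+|d|$ and $C_0=2e^{2LT}$. An investor who stops trading at time $t$ has cost at most $C_0(X_t^2+\lambda_0^2)$. Modify the strategy by stopping trading as soon as $\E[(X_T-d)^2\mid\mathcal F_t]\geq C_0(X_t^2+\lambda_0^2)$. This does not increase the conditional expected cost at that time or earlier. So we may assume that
\begin{equation}\label{quasi}
\E[(X_T-d)^2\mid\mathcal F_t]\leq C_0(X_t^2+\lambda_0^2)\qquad\text{for all }t.
\end{equation}

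Let $X^*=\sup_t|X_t|$ and $\lambda\geq\lambda_0$. Apply \eqref{apriori} and \eqref{quasi} at the first time that $|X|=\lambda$. This gives
\[
\E[(X^*)^2;X^*\geq\lambda]\leq C_1\lambda^2\,\PP(X^*\geq\lambda),
\]
where $C_1$ depends only on $L$ and $T$. The function $S(\lambda)=\E((X^*)^2-\lambda^2)^+$ has derivative $-2\lambda\PP(X^*\geq\lambda)$ a.e., so $S(\lambda)\leq-\frac12C_1\lambda S'(\lambda)$. Since $S(\lambda_0)\leq C\lambda_0^2$, we get $S(\lambda)\leq C\lambda_0^2(\lambda_0/\lambda)^{2/C_1}$.

For $M\geq2\lambda_0$, let $\tau$ be the first time that $|X|\geq M$ or $|F|\geq M^2$. We have $M^2\PP(X^*\geq M)\leq\frac43S(M/2)$ and $\E\sup_t|F_t|^2\leq C$. Therefore
\begin{equation}\label{exit}
M^2\,\PP(\tau\leq T)\leq C\lambda_0^2(\lambda_0/M)^{2/C_1}+CM^{-2}.
\end{equation}
Below, $\Lambda$ denotes quantities of the form $CM^p$ with $p$ an absolute constant. They do not depend on $\eta$.

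\emph{Step 2: regularity of $V_j$, uniformly in $\eta$.} Choosing $z=0$ gives $0\leq V_j\leq C(y^2+d^2)$. From \eqref{euler},
\[
\E[y_{i+1}^2\mid\mathcal F_{t_i}]\geq(1-Ch)y_i^2+\tfrac12hz_i^2 .
\]
Hence, for small $\eta$, an optimal control from $(y,w)$ satisfies
\[
\max_i\E y_i^2+\E\sum_ihz_i^2\leq C\,\E y_J^2\leq C(y^2+d^2).
\]
Use the same control process from another point $(\tilde y,\tilde w)$. The two factor paths stay within $e^{LT}|w-\tilde w|$ of each other, and the noise terms of the two wealth paths coincide. By Gronwall's lemma, the terminal wealths differ in $L^2$ by at most $C|y-\tilde y|+C(|y|+|d|)|w-\tilde w|$. Consequently
\begin{equation}\label{lip}
|V_j(y,w)-V_j(\tilde y,\tilde w)|\leq C(1+|y|+|\tilde y|+|d|)^2\big(|y-\tilde y|+|w-\tilde w|\big).
\end{equation}

\emph{Step 3: smoothing.} Set $V(t,\cdot)=V_j$ for $t\in[t_j,t_{j+1})$. Let $\chi$ be a smooth probability density with compact support in $(0,1)\times\{y_1^2+|w_1|^2<1\}$. For $0\leq t\leq T-\eta$ define
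\[
\psi(t,y,w)=\int V(t+\eta s,y+\eta y_1,w+\eta w_1)\,\chi(s,y_1,w_1)\,ds\,dy_1\,dw_1 .
\]
Its derivatives of order $i\leq3$ are bounded by $C\eta^{-i}(1+y^2+d^2)$. For an exposure $z$ and a fund $(e,\iota)$, put
\[
\mathcal A^{z,e,\iota}\psi=\psi_t+(ry+z\alpha)\psi_y+f'\psi_w+\tfrac12z^2\psi_{yy}+z(\Sigma e)'\psi_{yw}+\tfrac12\tr(\Sigma\Sigma'\psi_{ww}).
\]
Let $T'=T-2\eta$ and $\mathcal O=[0,T']\times\{|y|\leq M\}\times\{|w|\leq M^2\}$.

Fix $(t,y,w)\in\mathcal O$, $z\in[0,Z]$ and $(e,\iota)\in\mathcal L$. At each shifted point in the integral, \eqref{bell} bounds $V$ by its expectation after one step with this action. The drifts in \eqref{euler} at the shifted point differ from those at $(t,y,w)$ by at most $\Lambda\eta(1+z)$. The noise terms are the same. Use \eqref{lip} to replace the drifts, and integrate against $\chi$. Since $Z\sqrt h\leq1$, this gives
\[
\psi(t,y,w)\leq\E\,\psi\big(t+h,\ y+h(ry+z\alpha)+ze'\Delta W_0,\ w+hf+\Sigma\Delta W_0\big)+\Lambda h\eta(1+z),
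\]
with all coefficients evaluated at $(t,w)$. By Taylor's formula the expectation equals $\psi+h\mathcal A^{z,e,\iota}\psi$, up to an error of at most $\Lambda\eta^{-3}Z^3h^{3/2}\leq\Lambda h\eta$. Hence
\begin{equation}\label{sub}
\mathcal A^{z,e,\iota}\psi\geq-\Lambda\eta(1+z)\qquad\text{on }\mathcal O .
\end{equation}

\emph{Step 4: all self-financing actions.} The expression $\mathcal A^{z,e,\iota}\psi$ is affine in the profile $(\alpha,\Sigma e)$, with slope at most $\Lambda\eta^{-2}z$. Since $\mathcal L$ is $\eta^3$-sufficient, \eqref{sub} extends to every fund $(e,1)$, for $z\leq Z$.

Now write $\mathcal A^{z,e,1}\psi=a_0+a_1z+a_2z^2$, where $|a_0|,|a_1|\leq\Lambda\eta^{-2}$. For $z\geq Z=\eta^{-3}$ we have $|a_0+a_1z|\leq\Lambda\eta z^2$. The inequality at $z=Z$ then gives $a_2\geq-\Lambda\eta$. So, for all unit vectors $e$ and all $z\geq0$,
\begin{equation}\label{sub2}
\mathcal A^{z,e,1}\psi\geq-\Lambda\eta(1+z^2)\qquad\text{on }\mathcal O .
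\end{equation}

\emph{Step 5: conclusion.} By \eqref{apriori} and \eqref{quasi}, $\E(X^*)^2+\E\int_0^T|\zeta_t|^2dt\leq C\lambda_0^2$. It\^o's formula and \eqref{sub2} give
\[
\psi(0,x,0)\leq\E\,\psi(\tau\wedge T',X_{\tau\wedge T'},F_{\tau\wedge T'})+\Lambda\eta .
\]
On $\mathcal O$ we have $\psi\leq CM^2$. Choosing $z=0$ in the last steps shows that $\psi(T',y,w)\leq(y-d)^2+\Lambda\eta$ for $|y|\leq M$. The drift of $(X_t-d)^2$ is at least $-C(X_t^2+d^2)$, so $\E(X_{T'}-d)^2\leq\E(X_T-d)^2+\Lambda\eta$.

At the initial time, choose $z=0$ up to a date $t_j\leq\eta$. Then $|y_j-x|\leq C\eta$ and $\E|w_j|\leq C\sqrt\eta$. By \eqref{bell} and \eqref{lip}, $V_0(x,0)\leq\psi(0,x,0)+\Lambda\sqrt\eta$. Altogether,
\[
V_0(x,0)\leq\E(X_T-d)^2+CM^2\,\PP(\tau\leq T)+\Lambda\sqrt\eta .
\]
Choose first $M$, using \eqref{exit}, and then $\eta_0$, so that each error term is at most $\delta/2$. \eof

\begin{theorem}\label{alg}
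Fix $k$, $L$ and $T$. There is a randomized algorithm with the following property. Its input is a factor market and rational numbers $x$, $K$ and $\delta\in(0,1)$, with $|x|,|K|,\V_1(K)\leq L$. It runs in time polynomial in the input size and $1/\delta$. With probability at least $2/3$, it returns a $(\gamma_*,\delta)$-solution together with a $\gamma_*$-strategy as in Definition \ref{sol}.
\end{theorem}

\pf Put $\rho=4(L+1)/\delta$, and let $\lambda$ run over a grid of $[-\rho,\rho]$ with mesh $\delta/(C\rho)$ that contains both endpoints. Choose $M$ and $\eta$, with $M$ and $1/\eta$ polynomial in $1/\delta$, so that Proposition \ref{scheme} applies with accuracy $\delta/16$ to every $d=K+\lambda$. Compute $\mathcal L$ by Proposition \ref{funds}.

\emph{Step 1: solving the scheme.} The recursion \eqref{bell} has the fixed dimension $k+1$, and a fund enters its Gaussian transition law only through its profile. Disregard normalized Gaussian increments of size greater than $J$; their contribution is exponentially small. Since $z\leq Z$, the states reachable from $(x,0)$ then lie in nested boxes of polynomial size. By \eqref{lip}, the functions $V_j$ and the expectations in \eqref{bell} are Lipschitz on these boxes, in the state and in $z$, with polynomially bounded constants.

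Run \eqref{bell} on grids for the state and for $z$, using nearest-point interpolation and a quadrature rule with nonnegative weights of total mass at most one. Each step does not increase the previous error in the supremum norm. It adds an error bounded by a polynomial times the mesh. An inverse polynomial mesh therefore yields, in polynomial time, a feedback policy whose cost is within $\delta/16$ of $V_0(x,0)$. Outside the boxes the policy takes $z=0$.

Let $y^\lambda$ be the terminal value of \eqref{euler} under this policy. Put $m_\lambda=\E y^\lambda-K$ and $S_\lambda=\E(y^\lambda-K)^2$. A $1$-strategy with mean $K$ has $\E(X_T-d)^2=\Var(X_T)+\lambda^2$. So Proposition \ref{scheme} gives
\begin{equation}\label{lag}
S_\lambda-2\lambda m_\lambda\leq\V_1(K)+\delta/8 .
\end{equation}
Since $m_\lambda^2\leq S_\lambda$, this also gives $|m_\lambda|\leq C\rho$.

\emph{Step 2: the expectation constraint.} If $m_\rho\leq0$, then \eqref{lag} gives $S_\rho\leq\V_1(K)+\delta/8$ and $|m_\rho|\leq\delta/8$, and we select this policy. The case $m_{-\rho}\geq0$ is the same. Otherwise there are neighbouring grid points $\lambda<\lambda'$ with $m_\lambda\leq0\leq m_{\lambda'}$. Choose between the two policies with probabilities $p$ and $1-p$, where $pm_\lambda+(1-p)m_{\lambda'}=0$. The mixture has mean $K$, and by \eqref{lag} its variance is
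\[
pS_\lambda+(1-p)S_{\lambda'}\leq\V_1(K)+\delta/8+2(\lambda'-\lambda)(1-p)m_{\lambda'}\leq\V_1(K)+\delta/4 .
\]

We have $\E(y^\lambda)^4\leq CZ^4$. So polynomially many simulations estimate all $m_\lambda$ and $S_\lambda$ within $\delta/(C\rho)$, with probability at least $9/10$. Making the selection from these estimates worsens the bounds by at most $\delta/8$. We obtain a terminal value $y$ with
\[
|\E y-K|\leq\delta/4,\qquad\E(y-K)^2\leq\V_1(K)+3\delta/8,
\]
and a rational estimate $\hat v$ of $\E(y-K)^2$ with error at most $\delta/8$.

\emph{Step 3: trading.} Do not trade on $[0,h]$, and make the random choice with the variable $W^1_{h/2}-\frac12W_h^1$. It is independent of all the increments $\Delta W_j$. Compute $(y_j,w_j)$ from \eqref{euler} under the selected policy. For $j\geq1$, use $\zeta_t=z_je_j$ and $\iota_t=\iota_j$ on $(t_j,t_{j+1}]$. This is a $\gamma_*$-strategy.

For $t\in[t_j,t_{j+1}]$ we have the Euler estimate $\E|F_t-w_j|^4\leq Ch^2$, and also $\E y_j^4\leq CZ^4$. Gronwall's lemma gives $\E(X_T-y)^2\leq CZ^2h\leq C\eta^{20}$. We may assume that $\eta\leq\delta/C$. Then the first two moments of $X_T-K$ differ from those of $y-K$ by at most $\delta/8$. Hence $|\E X_T-K|\leq\delta$, and $v=\hat v+\delta/4$ satisfies $\Var(X_T)\leq v\leq\V_1(K)+\delta$. \eof

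\begin{remark}
Withdrawals enter only through Lemma \ref{round}. If the maximum over $\bar s\in\{-1,1\}^m$ is computed exactly, one can take $\iota=1$ in Proposition \ref{funds}. The same proof then solves the self-financing problem in factor markets to accuracy $\delta$, in time $2^m$ times a polynomial.
\end{remark}

Combining the two halves, we obtain the threshold.

\begin{theorem}
Fix $T>0$, $k\geq1$ and a sufficiently large $L$. Consider the factor markets with $|x|,|K|,\V_1(K)\leq L$.
\begin{enumerate}
\item[(i)] If $\gamma\geq\gamma_*$, a $(\gamma,\delta)$-solution can be computed in randomized time polynomial in the input size and $1/\delta$.
\item[(ii)] If $1\leq\gamma<\gamma_*$, there is $\delta>0$ for which computing a $(\gamma,\delta)$-solution is NP-hard.
\end{enumerate}
\end{theorem}

\pf Part (i) is Theorem \ref{alg}. For (ii), apply Theorem \ref{hard} with $x=a=\ell=1$, a fixed rational $K$, and $r_t=\min\{1,(B^1_t)^+\}$. These test markets are factor markets with $F=B$. By Lemma \ref{reduce}, $\V_1(K)\leq U(a,K)$, which does not depend on $A_0$. So one value of $L$ serves for all of them. \eof

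\section{Concluding remarks}

We have studied mean-variance portfolio selection with different returns for long and short positions. A deterministic interest rate keeps efficient wealth on the convex side of the problem. A rate that is independent of the stocks and has a random integral does not, and the frontier becomes NP-hard to approximate at every target. In factor markets, a polynomial-time investor can match the self-financing frontier if she may withdraw the fraction $\gamma_*-1$ of her frictional costs. With any smaller fraction this is NP-hard.

Several questions remain. (1) When the rate is partly correlated with the stocks, for which targets is the problem hard? Step 4 in the proof of Proposition \ref{strict} uses independence. (2) Does Theorem \ref{alg} extend to factors with state-dependent volatility, or to a number of factors that grows with the input? (3) The polynomial in Theorem \ref{alg} has a high degree. Is there a practical method based on the funds of Section 5 with the same guarantee?

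\end{document}
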